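# HOW MANY GROUPS DOES THE GROUP BRIDGE NEED? VARIABLE SELECTION IN THE SPARSE COX MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract:** The group bridge estimator is a lasso estimator when there is one group, and a bridge estimator when each of the $d$ covariates forms its own group. We determine how many overlapping groups its global minimizer needs in order to select individual variables. We consider Cox models with a bounded number of nonzero coefficients, bounded time-independent covariates, a nondegenerate design, and $\log d=o(n)$. The groups are fixed in advance and must work for all such models. For signals of constant size and $\log d=n^{o(1)}$, the least number of groups giving consistent selection equals the least number of tests in a disjunct group testing design, which is of order $\log d$. For every budget $J\ge C\log d$, we find the sharp orders of the weakest selectable signal and of the distance to the oracle estimator. For example, take bridge index $1/2$, signals of constant size, $d\ge n^{1+c}$ and $\log d=o(n^{1/3})$. Then the oracle property is attainable if and only if $J/\{n^{1/2}(\log d)^{3/2}\}\to\infty$. The lower bounds cover all overlaps, all nonrandom weights, and all data-driven penalty levels.

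**Key words and phrases:** Bi-level selection, cover-free family, Cox regression, expander, group bridge penalty, oracle property.

## 1. Introduction

Penalized partial likelihood is a standard way to find the few covariates that affect a censored survival time. The lasso leads to a convex problem, but it selects consistently only under an irrepresentable condition (Zhao and Yu (2006)). The bridge penalty of Frank and Friedman (1993) avoids this condition by giving each coefficient its own concave term; see Knight and Fu (2000) and Huang, Horowitz, and Ma (2008). Zhang and Zhang (2012) studied global minimizers for separable concave penalties in high-dimensional linear regression. For the high-dimensional Cox model, Huang et al. (2013) analyzed the lasso, while Bradic, Fan, and Jiang (2011) and Nishiyama (2026) obtained oracle properties for suitable local solutions under separable concave penalties.

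The group bridge of Huang et al. (2009) has one concave term for each of $J$ groups. Wang et al. (2009) and Huang et al. (2014) developed penalties of this kind for the Cox model. The latter paper permits overlapping groups and proves a group oracle property for the global minimizer when $d^4/n\to0$. It also rewrites the criterion using $J$ auxiliary variables, such that fixing them leaves a weighted lasso. Thus $J$ measures how much nonconvexity the method uses. Its theory does not give selection inside a nonzero group. Huang, Breheny, and Ma (2012) explained why such selection can fail, and Zhou and Zhu (2010) obtained it by introducing adaptive weights for individual coefficients.

These works take the groups as given. Here we treat them as something to be designed. With $J=1$ the estimator lies on the lasso path, and with $d$ singletons it is the bridge estimator. How large must $J$ be for the group bridge to behave like the bridge? To our knowledge, this question has not been considered.

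Disjoint groups force $J=d$, but overlapping groups do far better. Suppose that the number of nonzero coefficients is bounded, that the covariates satisfy the conditions of Section 2.2, and that $d\ge n^{1+c}$ with $\log d=o(n)$. For bridge index $\gamma$, there are three thresholds.

1. Order $\log d$ groups are necessary and sufficient for consistent selection of signals of constant size.
2. For such signals, the oracle property is attainable exactly when $J\gg n^{1/2}(\log d)^{(2-\gamma)/(2-2\gamma)}$ and $\log d=o(n^{(1-\gamma)/(2-\gamma)})$.
3. Order $n$ groups are necessary and sufficient to select all signals of larger order than $(\log d/n)^{1/2}$. Additional groups do not improve the orders that we study.

All three follow from a combinatorial characterization and a single trade-off formula, which also covers $d\le n$. The parameter space is unrestricted, and no irrepresentable condition or initial estimator is used.

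We draw on several known ideas. Zhao, Rocha, and Yu (2009) and Jenatton, Audibert, and Bach (2011) designed overlapping groups for convex penalties, using the fact that the zeros form a union of groups. Cover-free families are due to Kautz and Singleton (1964); see also Erdős, Frankl, and Füredi (1985). Our random construction is an expander argument in the manner of Pinsker (1973). Berinde et al. (2008) used expanders as measurement matrices, whereas ours appear in the penalty. We control the noise with the sorted $L_1$ norm of Bogdan et al. (2015), following Bellec, Lecué, and Tsybakov (2018).

Section 2 states the results and describes the groups. Section 3 gives examples, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2. Model Selection with Few Overlapping Groups

### 2.1. Cox regression with a designed penalty

We observe $n$ independent copies of $(T,\delta,Z)$. Here $T$ is the minimum of a failure time and a censoring time, $\delta$ indicates failure, and $Z\in\mathbb R^d$ does not depend on time. Given $Z$, the two times are independent and the failure time has hazard $h_0(t)\exp(\beta_0'Z)$. Follow-up ends at $\tau$. Put $Y_i(t)=I(T_i\ge t)$ and

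$$l_n(\beta)=\sum_{i=1}^n\delta_i\Big\{\log\sum_{j=1}^nY_j(T_i)e^{\beta'Z_j}-\beta'Z_i\Big\}.$$

A *system* consists of nonempty sets $A_1,\dots,A_J\subseteq\{1,\dots,d\}$ and weights $c_j>0$. For fixed $0<\gamma<1$, the estimator $\hat\beta$ is a global minimizer over $\mathbb R^d$ of

$$G_n(\beta)=l_n(\beta)+\lambda_nP(\beta),\qquad P(\beta)=\sum_{j=1}^Jc_j\|\beta_{A_j}\|_1^\gamma .\tag{2.1}$$

By rescaling $\lambda_n$, we may assume that

$$\sum_{j:\,k\in A_j}c_j\le1\quad\text{for every }k.\tag{2.2}$$

Let $S$ be the support of $\beta_0$. The oracle estimator $\hat\beta^o$ minimizes $l_n$ among vectors that vanish outside $S$.

### 2.2. Asymptotic properties

Throughout, $s\ge1$ is fixed, $d=d_n\to\infty$, and $\log d=o(n)$. The signal level $b_n\le1$ is given, with $n^{1/2}b_n\to\infty$. A sequence of models is *regular* if the following conditions hold for some constant $K$.

**(C1)** $\|Z\|_\infty\le K$ and $\Pr(\delta=1)\ge1/K$.

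**(C2)** For all $h\in\mathbb R^d$,
$$\mathrm E|h'Z_1|\le K\|h\|_2,\qquad \mathrm E\{Y_1(\tau)Y_2(\tau)|h'(Z_1-Z_2)|\}\ge\|h\|_2/K.$$

**(C3)** $1\le|S|\le s$, and $b_n\le|\beta_{0k}|\le K$ for $k\in S$.

By Hölder's inequality, (C2) holds if $\Pr\{Y(\tau)=1\mid Z\}$ and the eigenvalues of $\mathrm{Cov}(Z)$ are bounded away from zero and $\mathrm E(h'Z)^4\le C\|h\|_2^4$.

**Definition 1.** Let $0<\epsilon_n\le b_n$. A nonrandom sequence of systems *attains accuracy* $\epsilon_n$ if, for every regular sequence of models, there are possibly random penalty levels $\lambda_n\ge0$ and minimizers $\hat\beta$ such that

$$\Pr\{\operatorname{supp}(\hat\beta)=S\}\to1,\qquad\|\hat\beta-\hat\beta^o\|_2=o_p(\epsilon_n).$$

Accuracy $b_n$ is called *consistent selection*, and accuracy $n^{-1/2}$ is called the *oracle property*.

Under the oracle property, $\hat\beta_S$ inherits the limit distribution of the partial likelihood estimator in the true model (Andersen and Gill (1982)). The freedom to choose $\lambda_n$ and $\hat\beta$ strengthens our negative results. The positive results use a nonrandom $\lambda_n$ that is the same for all regular models, and they hold for every global minimizer.

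A family of groups is *$s$-cover-free* if, whenever $|S|\le s$ and $k\notin S$, some group contains $k$ and is disjoint from $S$. Equivalently, its incidence matrix is an $s$-disjunct group testing design. Let $t(s,d)$ be the least number of groups in such a family. Distinct covariates must belong to distinct collections of groups, so $t(s,d)\ge\log_2d$. Proposition 2 below gives $t(s,d)=O(\log d)$.

**Theorem 1.** *(i) Systems that attain some accuracy are $s$-cover-free for all large $n$.*

*(ii) If $b_n$ is constant, then any $s$-cover-free families of $J_n=n^{o(1)}$ groups give consistent selection, with $c_j=1/J_n$ and $\lambda_n=n^{1-\gamma/4}$.*

*Hence, when $b_n$ is constant and $\log d=n^{o(1)}$, consistent selection is attainable with at most $J_n$ groups if and only if $J_n\ge t(s,d_n)$ for all large $n$.*

To describe larger budgets, let $d_*=\min(d,n)$, $\ell=1+\log(d/d_*)$, and

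$$\sigma_n(J)=\max\Big\{\Big(\frac{\log d}{n}\Big)^{1/2},\ \Big(\frac{\ell}{n}\Big)^{1/2}\Big(\frac{d_*}{J}\Big)^{(1-\gamma)/(2-\gamma)}\Big\}.\tag{2.3}$$

Our main result shows that $\sigma_n(J)$ is the effective noise level of the best system with $J$ groups. Write $C_s=72s(s+2)$.

**Theorem 2.** *Suppose $J_n\ge C_s\log d$ and $0<\epsilon_n\le b_n$. Accuracy $\epsilon_n$ is attainable with at most $J_n$ groups if and only if*

$$\frac{\epsilon_n\,b_n^{1-\gamma}}{\sigma_n(J_n)^{2-\gamma}}\to\infty .\tag{2.4}$$

Taking $\epsilon_n=b_n$ and $\epsilon_n=n^{-1/2}$ gives the following.

**Corollary 1.** *Suppose $J_n\ge C_s\log d$.*

*(i) Consistent selection is attainable with at most $J_n$ groups if and only if $b_n/\sigma_n(J_n)\to\infty$.*

*(ii) If $b_n$ is constant, the oracle property is attainable with at most $J_n$ groups if and only if*

$$\log d=o\big(n^{(1-\gamma)/(2-\gamma)}\big)\quad\text{and}\quad\frac{J_n}{d_*\,n^{-1/2}\,\ell^{(2-\gamma)/(2-2\gamma)}}\to\infty .$$

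Since $\sigma_n(C_s\log d)\to0$, order $\log d$ groups select signals of constant size whenever $\log d=o(n)$. If $d\ge n^{1+c}$, then $d_*=n$ and $\ell\asymp\log d$, which yields the three thresholds in Section 1.

For comparison, condition (C7) of Huang et al. (2014) forces $d=o(n^{(1-\gamma)/(2-\gamma)})$. In our setting the same bound applies to $\log d$, and no system can relax it.

### 2.3. Construction of the groups

Let $\omega_k=\{\log(ed/k)\}^{1/2}$ and $m=\lfloor d_*/\ell\rfloor$, and write $1_F$ for the indicator vector of a set $F$. Two features of a system matter:

$$\kappa=\min_{|S|\le s,\ k\notin S}\ \sum_{j:\,k\in A_j,\ A_j\cap S=\emptyset}c_j,\qquad \Delta=\max_{1\le k\le m}\frac{k\,\omega_k^{2-\gamma}}{p(k)},\quad\text{where }p(k)=\min_{|F|=k}P(1_F).$$

The groups are $s$-cover-free exactly when $\kappa>0$. The quantity $\Delta$ is small when every set of at most $m$ covariates is spread over many groups.

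**Proposition 1.** *Suppose that the models are regular, $\kappa>0$, and*

$$\frac{\lambda_n\kappa}{n^{\gamma/2}\Delta}\to\infty,\qquad\frac1\kappa\Big(\frac{\lambda_n}{n\,b_n^{2-\gamma}}\Big)^{1-\gamma}\to0.\tag{2.5}$$

*With probability tending to one, every global minimizer has support $S$. Moreover, $\|\hat\beta-\hat\beta^o\|_2=O_p(\lambda_nb_n^{\gamma-1}/n)$.*

A *random partition into $L$ cells* assigns each covariate to a cell independently and uniformly. Given a budget $J$, we proceed as follows.

**Step 1.** Draw $r_0=\lceil8(s+2)\log d\rceil$ independent random partitions into $4s$ cells. Give each cell weight $1/(2r_0)$.

**Step 2.** Draw $r=\lceil32\ell\rceil$ independent random partitions into $L=\lfloor J/(2r)\rfloor$ cells. Give each cell weight $1/(2r)$.

**Step 3.** Use all nonempty cells as groups.

**Proposition 2.** *Let $J\ge C_s\log d$. For large $n$, the system has at most $J$ groups and satisfies (2.2). With positive probability, $\kappa\ge1/4$ and $n^{\gamma/2-1}\Delta\le C\sigma_n(J)^{2-\gamma}$, where $C$ depends only on $\gamma$.*

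### 2.4. The penalty level

For a system with the properties in Proposition 2, any $\lambda_n$ with

$$n\sigma_n(J_n)^{2-\gamma}\ll\lambda_n\ll n\epsilon_nb_n^{1-\gamma}\tag{2.6}$$

attains accuracy $\epsilon_n$. The lower limit excludes noise covariates, and the upper limit controls shrinkage. No other design widens this range in order, because every system with few groups has a large set of covariates that can enter together cheaply.

**Proposition 3.** *Consider a system with at most $J$ groups that satisfies (2.2). For every $x>0$ there is a set $V$ of at least $de^{-x}/4$ covariates such that, for all $h$ supported on $V$,*

$$P(h)\le\{2(1+J/x)\}^{1-\gamma}\|h\|_1^\gamma .$$

We apply this with $x=\ell/2$. Noise covariates in $V$ can then reduce $l_n$ by order $d_*$ with probability bounded away from zero. Excluding them forces the second term in (2.3), however $\lambda_n$ is chosen.

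## 3. Examples

**Example 1.** A partition of the covariates is cover-free only if all its cells are singletons. By Theorem 1, no other partition selects consistently in all regular models. More generally, suppose each covariate lies in at most $r$ groups. Consistent selection then requires $d\le(J+1)^r$. Bounded overlap, as assumed in (C6) of Huang et al. (2014), therefore costs a power of $d$.

**Example 2.** Let $s=1$, $b_n=1$, and $d=2^r$ with $n\le d$ and $r=n^{o(1)}$. For each binary digit of the covariate index, form two groups according to its value. These $2\log_2d$ groups, each containing half of the covariates, give consistent selection by Theorem 1. By Corollary 1, no weights or penalty level give them the oracle property.

**Example 3.** Let $b_n=1$, $d\ge n^{1+c}$, $\log d=n^{o(1)}$, and $J_n\asymp n^a$ with $0<a\le1$. The boundary for the attainable accuracy is $n^{-\gamma/2-a(1-\gamma)+o(1)}$. It crosses $n^{-1/2}$ at $a=1/2$, whatever the value of $\gamma$.

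Table 1 summarizes the case $\gamma=1/2$.

*Table 1. Necessary and sufficient budgets for $\gamma=1/2$, among those with $J\ge C_s\log d$.*

| Goal | $d\le n$ | $d\ge n^{1+c}$, $\log d=o(n^{1/3})$ |
|---|---|---|
| Consistent selection, constant signals | any | any |
| Oracle property, constant signals | $J\gg d/n^{1/2}$ | $J\gg n^{1/2}(\log d)^{3/2}$ |
| Selection of all signals $\gg(\log d/n)^{1/2}$ | $J\gtrsim d/(\log d)^{3/2}$ | $J\gtrsim n$ |

## 4. Concluding Remarks

The results concern the global minimizer of (2.1), and we do not claim that it can be computed efficiently. The proof of Theorem 1(i) uses only first-order conditions, so it also applies to local minimizers. The lower bound in Theorem 2 does not. A local search from a good starting point, as in Zou and Li (2008), may need fewer groups, and the same is true of methods with data-dependent weights.

We have kept $s$ fixed and the covariates bounded and time-independent. The sharp dependence on a growing $s$ remains open. The constants in Section 2.3 are not optimized, and we have not studied finite-sample performance.

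## Appendix: Proofs

All statements are for large $n$. The letters $c$ and $C$ denote positive constants that may change from line to line. We write $\lambda$, $b$, and $\sigma$ for $\lambda_n$, $b_n$, and $\sigma_n(J_n)$, and $e_k$ for the $k$th unit vector. The penalty $P$ is subadditive and homogeneous of degree $\gamma$. As a function of $(|\beta_1|,\dots,|\beta_d|)$, it is concave and nondecreasing.

Let $R=\{j:Y_j(\tau)=1\}$ and $D=\sum_i\delta_i$. Define

$$w_{ij}(\beta)=\frac{Y_j(T_i)e^{\beta'Z_j}}{\sum_lY_l(T_i)e^{\beta'Z_l}},\qquad\zeta_j(\beta)=\delta_j-\sum_i\delta_iw_{ij}(\beta).$$

Then $\nabla l_n=-\sum_j\zeta_jZ_j$. With $X_j=h'Z_j$ and $\bar X_i=\sum_jw_{ij}X_j$,

$$l_n(\beta+h)-l_n(\beta)=-\sum_j\zeta_jX_j+\sum_i\delta_i\log\sum_jw_{ij}e^{X_j-\bar X_i}.\tag{A.1}$$

Also $h'\nabla^2l_nh=\sum_i\delta_i\sum_jw_{ij}(X_j-\bar X_i)^2$, and the entries of $\nabla^2l_n$ are bounded by $nK^2$.

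Put $\rho(x)=\min(x^2,x)$. Define the norm $\|h\|_*=n^{-1/2}\sum_k\omega_k|h|_{(k)}$, where $|h|_{(1)}\ge|h|_{(2)}\ge\cdots$ are the ordered absolute coordinates.

**Lemma 1.** *Let the models be regular and $\alpha>0$. With probability at least $1-\alpha$, the following hold for all $h\in\mathbb R^d$, with $c$ not depending on $\alpha$.*

*(a) $l_n(\beta_0)-l_n(\beta_0+h)\le Cn\|h\|_*-cn\rho(\|h\|_2)$.*

*(b) $l_n(\beta_0)-l_n(\beta_0+h)\le Cn\{1+\log(1+\|h\|_2+\|h\|_*)\}$.*

*(c) $\|\nabla l_n(\beta_0)\|_\infty\le Cn^{1/2}\omega_1$ and $\|\hat\beta^o-\beta_0\|_2\le Cn^{-1/2}$. If $\beta$ is supported on $S$ and $\|\beta-\beta_0\|_2\le1$, then $\|\nabla_Sl_n(\beta)\|_2\ge cn\|\beta-\hat\beta^o\|_2$.*

**Proof.** Suppose a random vector $g$ has $\mathrm E\exp(g_k^2/C)\le2$ for each $k$. Put $\Xi=d^{-1}\sum_k\exp(g_k^2/C)\ge1$. Then $k\exp(|g|_{(k)}^2/C)\le d\Xi$, so $|g|_{(k)}^2\le C\omega_k^2(1+\log\Xi)$. Since $\mathrm E\Xi\le2$,

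$$\mathrm E\sup_{\|h\|_*\le1}n^{-1/2}|g'h|\le C.\tag{A.2}$$

Each coordinate of $\nabla l_n(\beta_0)$ is a sum of at most $n$ martingale differences bounded by $2K$, one for each failure. Hence $\Pr\{|\nabla_kl_n(\beta_0)|>2Kn^{1/2}x\}\le2e^{-x^2/2}$ (Huang et al. (2013, Lemma 3.3)), and (A.2) applies to $g=n^{-1/2}\nabla l_n(\beta_0)$.

The bound (A.2) also applies to $g=n^{-1/2}\sum_i\varepsilon_iW_i$, where the $\varepsilon_i$ are independent random signs and the $W_i$ are at most $n$ i.i.d. vectors with bounded coordinates. Symmetrization and the contraction inequality (Ledoux and Talagrand (1991, Theorem 4.12)) then give

$$\mathrm E\sup_{\|h\|_*\le1}\Big|\frac1n\sum_i\big(|h'W_i|-\mathrm E|h'W_i|\big)\Big|\le C.$$

We use this for the $Z_i$ and for $W_i=Y_{2i-1}(\tau)Y_{2i}(\tau)(Z_{2i-1}-Z_{2i})$, $i\le n/2$. With probability at least $1-\alpha$, we therefore have $D\ge cn$, $\|\nabla_Sl_n(\beta_0)\|_2\le Cn^{1/2}$, and, for all $h$,

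$$|h'\nabla l_n(\beta_0)|\le Cn\|h\|_*,\quad\frac1n\sum_i|h'Z_i|\le K\|h\|_2+C\|h\|_*,\quad\frac1n\sum_i|h'W_i|\ge c\|h\|_2-C\|h\|_*.\tag{A.3}$$

For $\beta$ as in (c), $w_{ij}(\beta)\ge c/n$ whenever $j\in R$. Pairing the subjects and using the triangle inequality gives

$$\sum_jw_{ij}|X_j-\bar X_i|\ge c'\|h\|_2-C\|h\|_*.\tag{A.4}$$

*Part (a).* Let $X$ be bounded with mean zero, and let $0\le x\le1$. The function $f=1+x(\operatorname{sgn}X-\mathrm E\operatorname{sgn}X)/2$ is a probability density. By Jensen's inequality and $\mathrm E(f\log f)\le\mathrm{Var}(f)$,

$$\log\mathrm Ee^X\ge\mathrm E(fX)-\mathrm E(f\log f)\ge x\mathrm E|X|/2-x^2/4.$$

Apply this to each logarithm in (A.1), with $\beta=\beta_0$ and $x=\min(1,c'\|h\|_2)$. By (A.4), each logarithm is at least $\rho(c'\|h\|_2)/4-C\|h\|_*$. The linear term is bounded in (A.3), and (a) follows.

*Part (b).* Put $x_i=(\beta_0+h)'Z_i$. For an integer $z$, let $D_z$ count the failures with $\lfloor x_i\rfloor=z$. In each risk set, keep only the failures in the same bin as the failing subject. This gives

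$$l_n(\beta_0+h)\ge\sum_z\log D_z!-D\ge\sum_zD_z\log D_z-2D.$$

Also $l_n(\beta_0)\le D\log n+Cn$. Let $a=1+n^{-1}\sum_i|x_i|$ and $\pi_z=a^{-1}e^{-|z|/a}$, so that $\sum_z\pi_z\le3$. Since $D_z\log(n\pi_z/D_z)\le n\pi_z$,

$$\sum_zD_z\log(n/D_z)\le3n+\sum_zD_z(|z|/a+\log a)\le4n+n\log a.$$

Bounding $a$ by (A.3) proves (b).

*Part (c).* The first bound is (A.3) with $h=e_k$. For $h$ supported on $S$, we have $\|h\|_*\le\omega_1(s/n)^{1/2}\|h\|_2=o(\|h\|_2)$. Thus (A.4) and the Cauchy–Schwarz inequality give $h'\nabla^2l_n(\beta)h\ge cn\|h\|_2^2$ for the stated $\beta$. The other claims follow from this and convexity. ∎

**Lemma 2.** *Suppose $\Delta<\infty$. For $v\in\mathbb R^d$, let $q=n^{\gamma/2-1}\Delta P(v)$. Then*

$$\|v\|_*\le C(q^{1/2}\|v\|_2+q+q^{1/\gamma}),$$

*where $C$ depends only on $\gamma$.*

**Proof.** Relabel the covariates so that $u=n^{1/2}|v|$ has nonincreasing coordinates. Put $Q=\Delta P(u)=nq$ and $f(k)=k\omega_k^2$, which is increasing in $k$.

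For $k\le m$, let $y_k=u_k+k^{-1}\sum_{i>k}u_i$. If $y_k>0$, the vector with coordinates $\min(u_i,u_k)/y_k$ lies in $[0,1]^d$ and has sum $k$. It is therefore a convex combination of indicators of $k$-sets (compare Cai and Zhang (2014)). Monotonicity and concavity give $P(u)\ge y_k^\gamma p(k)$, so

$$u_k\le y_k\le\omega_k\{Q/f(k)\}^{1/\gamma}.\tag{A.5}$$

Let $k_0$ be the largest $k\le m$ with $f(k)\le Q$, or zero if there is none. We split $n\|v\|_*=\sum_k\omega_ku_k$ into three parts.

First, $\sum_{k\le k_0}\omega_k^2\le2Q$. The terms with $k\le k_0$ thus contribute at most $(2Q)^{1/2}\|u\|_2$.

Next, put $k_1=k_0+1$. For $k_1\le k\le m$,

$$\omega_{k_1}^2\le\omega_k^2\{1+\log(k/k_1)\}\le2\omega_k^2(k/k_1)^{1/2},$$

so $f(k)\ge Q(k/k_1)^{1/2}/2$. By (A.5), these terms contribute at most

$$CQ\sum_{k\ge k_1}k^{-1}(k_1/k)^{(1-\gamma)/(2\gamma)}\le CQ.$$

Finally, terms with $k>m$ occur only if $d>n$, and then $f(m)\ge m\ell\ge n/2$. They contribute at most $\omega_mmy_m\le f(m)\{Q/f(m)\}^{1/\gamma}\le Cnq^{1/\gamma}$. Adding the three bounds and dividing by $n$ completes the proof. ∎

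**Proof of Proposition 1.** A global minimizer exists because $l_n\ge0$ and $P(\beta)\ge\kappa\|\beta\|_1^\gamma$. We work on the event of Lemma 1. Put

$$\eta=\omega_1n^{-1/2}+\lambda b^{\gamma-1}/n.$$

By (2.2), $\kappa\le1$ and $\Delta\ge\omega_1^{2-\gamma}$. Hence (2.5) implies

$$\lambda=o(n),\qquad\eta=o(b),\qquad n\eta^{2-\gamma}=o(\lambda\kappa).\tag{A.6}$$

Let $\hat\beta=\beta_0+h$ be a global minimizer. Let $v$ be its part outside $S$, and put $\tilde\beta=\hat\beta-v$. Write $P_0$ for the part of $P$ coming from groups disjoint from $S$. The remaining groups have total weight at most $s$, so $P(v)\le P_0(v)+s\|v\|_1^\gamma$. By concavity and monotonicity,

$$P_0(v)\ge\kappa\|v\|_1^\gamma,\qquad(s+1)P_0(v)\ge\kappa P(v),\qquad P(\hat\beta)\ge P(\tilde\beta)+P_0(v).\tag{A.7}$$

With $q$ as in Lemma 2, it follows that $\lambda P_0(v)\ge H_nnq$, where $H_n=\lambda\kappa/\{(s+1)n^{\gamma/2}\Delta\}\to\infty$.

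Every group meeting $S$ has $\|\beta_{0A_j}\|_1\ge b$, and $x^\gamma-y^\gamma\le x^{\gamma-1}|x-y|$ for $x>0$ and $y\ge0$. Thus $P(\beta_0)-P(\tilde\beta)\le C\min(1,b^{\gamma-1}\|h\|_2)$. Put $\Gamma=l_n(\beta_0)-l_n(\hat\beta)$. Optimality and Lemma 1(a) give

$$\Gamma\ge\lambda P_0(v)-C\lambda\min(1,b^{\gamma-1}\|h\|_2),\tag{A.8}$$

$$\Gamma/n\le-c'\rho(\|h\|_2)+C\omega_1n^{-1/2}\|h\|_2+C'\|v\|_*.\tag{A.9}$$

Let $C''$ be the constant in Lemma 2. Fix $0<q_0\le1$ with $C'C''q_0^{1/2}\le c'/2$.

*Step 1: $q\le q_0$.* Suppose instead that $q>q_0$. Then (A.8) gives $\Gamma\ge H_nnq/2>0$. Applying Lemma 2 to $(q_0/q)^{1/\gamma}v$ and rescaling,

$$\|v\|_*\le C''q_0^{1/2}\|h\|_2+Cq^{1/\gamma}.$$

Now (A.9) yields $c'\rho(\|h\|_2)\le\{c'/2+o(1)\}\|h\|_2+Cq^{1/\gamma}$. Hence $\|h\|_2+\|h\|_*\le Cq^{1/\gamma}$. Lemma 1(b) then gives $\Gamma\le Cnq$, which contradicts $H_n\to\infty$.

*Step 2: the rate.* Since $q\le q_0$, (A.8), (A.9), and Lemma 2 give

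$$c'\rho(\|h\|_2)+\lambda P_0(v)/n\le(C\eta+C'C''q^{1/2})\|h\|_2+Cq.$$

Here $q=o\{\lambda P_0(v)/n\}$ and $\eta\to0$, so $\|h\|_2>1$ is impossible. Thus $\rho(\|h\|_2)=\|h\|_2^2$, and Young's inequality gives

$$\|h\|_2\le C\eta,\qquad\lambda\kappa\|v\|_1^\gamma\le\lambda P_0(v)\le Cn\eta^2.\tag{A.10}$$

*Step 3: $v=0$.* By Lemma 1(c), (A.10), and the bound on the Hessian entries, $\|\nabla l_n(\tilde\beta)\|_\infty\le Cn\eta$. From $G_n(\hat\beta)\le G_n(\tilde\beta)$, (A.7), and the convexity of $l_n$,

$$\lambda\kappa\|v\|_1^\gamma\le l_n(\tilde\beta)-l_n(\hat\beta)\le Cn\eta\|v\|_1 .$$

If $v\ne0$, this and (A.10) give $\lambda\kappa\le Cn\eta\{n\eta^2/(\lambda\kappa)\}^{(1-\gamma)/\gamma}$. Equivalently, $\lambda\kappa\le Cn\eta^{2-\gamma}$, contrary to (A.6).

Thus $v=0$. Since $\|h\|_2=o(b)$, the support of $\hat\beta$ is $S$ and $|\hat\beta_k|\ge b/2$ on $S$. Stationarity and (2.2) give $\|\nabla_Sl_n(\hat\beta)\|_2\le C\lambda b^{\gamma-1}$, and Lemma 1(c) gives the stated distance to $\hat\beta^o$. As $\alpha$ is arbitrary, the proof is complete. ∎

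**Proof of Proposition 2.** The choice of $C_s$ ensures $4sr_0\le J/2$ and $L\ge1$. There are thus at most $J$ groups, and (2.2) holds with equality.

Fix $S$ with $|S|=s$, and $k\notin S$. In a partition from Step 1, $k$ shares a cell with a member of $S$ with probability at most $1/4$. By Hoeffding's inequality, this happens in at least half of the partitions with probability at most $e^{-r_0/8}\le d^{-s-2}$. A union bound gives $\kappa\ge1/4$ with probability at least $1-1/d$.

For Step 2 and $k\le m$, put

$$z_k=\Big\lfloor\min\Big\{\frac k4,\ \frac{L}{64e}\exp(-16\omega_k^2/r)\Big\}\Big\rfloor.$$

Suppose $z=z_k\ge1$, so that $k\ge4$, and fix a $k$-set $F$. Call a partition *bad* if some $z$ cells contain at least half of $F$. This has probability at most

$$\binom Lz2^k(z/L)^{k/2}\le(16ez/L)^{k/4}.$$

At least half of the $r$ partitions are bad with probability at most

$$2^r(16ez/L)^{kr/8}\le(64ez/L)^{kr/8}\le e^{-2k\omega_k^2}.$$

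There are at most $e^{k\omega_k^2}$ sets $F$ of size $k$. Hence, with probability at least $1-\sum_{k\ge4}e^{-k}>1/2$, every such $F$, for every such $k$, has more than $r/2$ partitions that are not bad.

In a partition that is not bad, discard the $z$ cells containing the most members of $F$. The other cells contain more than $k/2$ members in total, and at most $k/(2z)$ each. The sum of the $\gamma$th powers of these counts is at least $k^\gamma z^{1-\gamma}/2$. Thus $p(k)\ge k^\gamma z_k^{1-\gamma}/8$. Concavity also gives $p(k)\ge k^\gamma$, which covers the case $z_k=0$. Together these bounds yield

$$\frac{k\omega_k^{2-\gamma}}{p(k)}\le C\max\Big\{\omega_1^{2-\gamma},\ \omega_k^{2-\gamma}\Big(\frac{k\exp(16\omega_k^2/r)}{L}\Big)^{1-\gamma}\Big\}.$$

Now $\omega_m^2=\ell+\log(d_*/m)\le2\ell$, so $\omega_k^2\le2\ell+\log(m/k)$. Since $r\ge32\ell$, we have $k\exp(16\omega_k^2/r)\le em(k/m)^{1/2}$. The second term in the maximum is therefore at most

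$$C\ell^{1-\gamma/2}(m/L)^{1-\gamma}\le C\ell^{1-\gamma/2}(d_*/J)^{1-\gamma}.$$

Multiplying by $n^{\gamma/2-1}$ gives the result. ∎

**Proof of Proposition 3.** Retain group $j$ with probability $e^{-xc_j}$, independently. Let $V$ consist of the covariates all of whose groups are retained, and let $\Omega$ be the total retained weight. By (2.2), $\mathrm E|V|\ge de^{-x}$.

Let $\Pr^*$ be the law with density $|V|/\mathrm E|V|$ with respect to the original one. Then $\Pr^*(|V|<\mathrm E|V|/4)\le1/4$. This law is a mixture over $k$ of the conditional laws given $k\in V$. Under each of these, the groups containing $k$ are retained and the others keep their original distribution. Therefore

$$\mathrm E^*\Omega\le1+\sum_jc_je^{-xc_j}\le1+J/x.$$

By Markov's inequality, some outcome has both $|V|\ge de^{-x}/4$ and $\Omega\le2(1+J/x)$. Every group meeting $V$ is retained. For $h$ supported on $V$, Hölder's inequality and (2.2) give

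$$P(h)\le\Omega^{1-\gamma}\Big(\sum_jc_j\|h_{A_j}\|_1\Big)^\gamma\le\Omega^{1-\gamma}\|h\|_1^\gamma.\qquad∎$$

The next lemma shows how far noise covariates can reduce $l_n$.

**Lemma 3.** *Let the coordinates of $Z$ be independent uniform random signs. Let $\beta_0=b_ne_{k_0}$ and $h_0=1$, with censoring only at $\tau=1$. Fix $g\ge1$ disjoint blocks of $\nu$ covariates each, not containing $k_0$, with $g\log(e\nu)\le n$. With probability at least $c$, there is an $h$ supported on these blocks such that*

$$\|h\|_1\le Cg\{\log(e\nu)/n\}^{1/2},\qquad l_n(\hat\beta^o)-l_n(\hat\beta^o+h)\ge cg\log(e\nu).$$

**Proof.** These models are regular. Condition on the survival data and covariate $k_0$; the other covariates remain independent random signs. With probability tending to one, $|R|\ge cn$, $D\ge cn$, and $\|\hat\beta^o\|_2\le2$. On this event, the nonzero weights $w_{ij}(\hat\beta^o)$ lie between $c/n$ and $C/n$. Hence $|\zeta_j|\le C$ for all $j$, and $\zeta_j\le-c$ for $j\in R$.

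In each block, choose the first column whose sum over $R$ is largest in absolute value, and reverse its sign if that sum is positive. The resulting vectors $\xi^{(1)},\dots,\xi^{(g)}$ are i.i.d. By symmetry, $\mathrm E\xi_j^{(l)}=-\mu$ for $j\in R$ and $\mathrm E\xi_j^{(l)}=0$ otherwise. Here $|R|\mu$ is the expected largest absolute column sum over $R$ in a block. We claim that

$$\mu^2\asymp\log(e\nu)/n.\tag{A.11}$$

The upper bound is the sub-Gaussian maximal inequality. For the lower bound, split $R$ into $y=\lceil\log(e\nu)/4\rceil=o(n)$ parts of size at least $|R|/(2y)$. By the Paley–Zygmund inequality and symmetry, a column's sum over one part is at least $\{|R|/(4y)\}^{1/2}$ with probability at least $1/24$. Its sum over $R$ is thus at least $(|R|y)^{1/2}/2$ with probability at least $24^{-y}\ge1/(24e\nu)$. One of the $\nu$ columns does so with probability at least $c$, which proves (A.11).

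For a small constant $a>0$, choose $h$ so that $X_j=h'Z_j=a\mu\sum_l\xi_j^{(l)}$. Then $\|h\|_1=ag\mu$. By (A.1),

$$l_n(\hat\beta^o)-l_n(\hat\beta^o+h)=\Lambda-B,$$

where $\Lambda=\sum_j\zeta_jX_j$ and $B\ge0$ is the sum of logarithms.

We have $\mathrm E\Lambda\ge cang\mu^2$. Moreover, $|\sum_j\zeta_j\xi_j^{(l)}|$ is bounded by the largest of $\nu$ sub-Gaussian sums, so its second moment is at most $Cn\log(e\nu)\le Cn^2\mu^2$. Minkowski's inequality gives $\mathrm E\Lambda^2\le C(\mathrm E\Lambda)^2$. By the Paley–Zygmund inequality, $\Pr(\Lambda\ge\mathrm E\Lambda/2)\ge c'$, with $c'>0$ not depending on $a$.

Next, $X_j-\bar X_i$ is a sum of $g$ independent terms, each bounded by $2a\mu$. As $j$ varies, its mean ranges over an interval of length at most $ag\mu^2$, and the $w_{ij}$-average of these means is zero. Use Jensen's inequality, and then Hoeffding's lemma twice. Since $g\mu^2\le C$,

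$$\mathrm EB\le n\{2ga^2\mu^2+(ag\mu^2)^2\}\le Ca^2ng\mu^2\le Ca\,\mathrm E\Lambda.$$

For small $a$, Markov's inequality gives $\Pr(B>\mathrm E\Lambda/4)\le c'/2$. Hence $\Lambda-B\ge\mathrm E\Lambda/4$ with probability at least $c'/2$, and (A.11) completes the proof. ∎

**Proof of Theorem 1 (i).** Suppose that, along a subsequence, there are $S$ with $|S|=s$ and $k\notin S$ such that every group containing $k$ meets $S$. Let $U_1,\dots,U_d$ be independent and uniform on $[-1,1]$. Define the coordinates of $Z$ to be $U_i$ for $i\ne k$, and $U_k+2\sum_{i\in S}U_i$ for $i=k$. Take $\beta_0=1_S$ and $h_0=1$, with censoring only at $\tau=1$. These models are regular.

If some accuracy is attained, then $\|\hat\beta-\beta_0\|_2\to_p0$. With probability tending to one, $\hat\beta$ has support $S$ and positive entries on $S$. For $i\in S\cup\{k\}$, put

$$\pi_i=\gamma\sum_{j:\,i\in A_j}c_j\|\hat\beta_{A_j}\|_1^{\gamma-1}.$$

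These numbers are finite, and $\pi_k\le\sum_{i\in S}\pi_i$. The first-order conditions are $\nabla_il_n(\hat\beta)=-\lambda\pi_i$ for $i\in S$, and $\nabla_kl_n(\hat\beta)\ge-\lambda\pi_k$. Define

$$\psi(\beta)=\nabla_kl_n(\beta)-2\sum_{i\in S}\nabla_il_n(\beta)=-\sum_j\zeta_j(\beta)U_{jk},$$

where $U_{jk}$ is the value of $U_k$ for subject $j$. By Lemma 1(c), with probability tending to one,

$$\psi(\hat\beta)\ge\lambda\sum_{i\in S}\pi_i=\|\nabla_Sl_n(\hat\beta)\|_1\ge cn\|\hat\beta-\hat\beta^o\|_2.\tag{A.12}$$

Condition on the survival data and the covariates in $S$. For $\beta$ supported on $S$, the $\zeta_j(\beta)$ are then fixed, while the $U_{jk}$ remain independent and uniform. When $|R|\ge cn$, the $\zeta_j$ have bounded first and second derivatives in $\beta_S$ near $\beta_0$. Hence $\nabla_S\psi(\hat\beta^o)=O_p(n^{1/2})$, and Taylor's formula gives

$$|\psi(\hat\beta)-\psi(\hat\beta^o)|=o_p(n)\|\hat\beta-\hat\beta^o\|_2.$$

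Together with (A.12), this implies $\Pr\{\psi(\hat\beta^o)\ge0\}\to1$. But $\psi(\hat\beta^o)$ has a symmetric and continuous conditional distribution, with probability tending to one. The same probability therefore tends to $1/2$, a contradiction.

**(ii).** Here $\kappa\ge1/J_n$, and concavity gives $p(k)\ge k^\gamma/J_n$. Since $d\le2^{J_n}$ and $m\le n$,

$$\Delta\le J_nm^{1-\gamma}\omega_1^{2-\gamma}\le n^{1-\gamma+o(1)}.$$

Thus $\lambda=n^{1-\gamma/4}$ satisfies (2.5), and Proposition 1 applies. The last assertion of the theorem follows because $t(s,d)=O(\log d)$. ∎

**Proof of Theorem 2.** Suppose (2.4) holds. Take a system with the properties in Proposition 2, and let $\lambda=n(\sigma^{2-\gamma}\epsilon_nb^{1-\gamma})^{1/2}$. This satisfies (2.6). Since $\epsilon_n\le b$ and $\kappa\ge1/4$, (2.5) holds. Proposition 1 then gives accuracy $\epsilon_n$.

Conversely, suppose that accuracy $\epsilon_n$ is attained with at most $J=J_n$ groups, but that $\epsilon_nb^{1-\gamma}\le C\sigma^{2-\gamma}$ along a subsequence. Since $\epsilon_n\le b$, we also have $\epsilon_n\le C\sigma$. Rescale the weights so that equality holds in (2.2) for some covariate $k_0$, and consider the model of Lemma 3.

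With probability tending to one, $\hat\beta=xe_{k_0}$ and $\hat\beta^o=x^oe_{k_0}$, where $|x-x^o|=o_p(\epsilon_n)$. Both $x/b$ and $x^o/b$ tend to one in probability. Stationarity gives

$$\lambda\gamma x^{\gamma-1}=|\nabla_{k_0}l_n(\hat\beta)|\le n|x-x^o|.$$

Consequently,

$$\lambda=o_p(n\sigma^{2-\gamma}),\qquad\lambda|(x^o)^\gamma-x^\gamma|\le Cn|x-x^o|^2=o_p(n\sigma^2).$$

Now use $G_n(\hat\beta)\le G_n(\hat\beta^o+h)$, $l_n(\hat\beta^o)\le l_n(\hat\beta)$, and the subadditivity of $P$. Simultaneously for all $h$,

$$l_n(\hat\beta^o)-l_n(\hat\beta^o+h)\le o_p(1)\{n\sigma^{2-\gamma}P(h)+n\sigma^2\}.\tag{A.13}$$

By passing to a further subsequence, we may assume that the same term always attains the maximum in (2.3).

*Case 1: $\sigma^2=\log d/n$.* Apply Lemma 3 with $g=1$ and $\nu=d-1$. The resulting $h$ has one nonzero coordinate, so $P(h)\le\|h\|_1^\gamma\le C\sigma^\gamma$. With probability at least $c$, the left side of (A.13) is at least $c\log d$. The right side is $o_p(\log d)$, a contradiction.

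*Case 2: $\sigma^{2-\gamma}=(\ell/n)^{1-\gamma/2}(d_*/J)^{1-\gamma}$.* Note that $J\ge\ell$, $d_*/\ell\to\infty$, and $d=d_*e^{\ell-1}$. Proposition 3 with $x=\ell/2$ gives a nonrandom set $V$ with $|V|\ge d_*e^{\ell/2}/(4e)$, on which

$$P(h)\le C(J/\ell)^{1-\gamma}\|h\|_1^\gamma.$$

The set $V\setminus\{k_0\}$ contains $g=\lfloor d_*/(12\ell)\rfloor$ disjoint blocks of size $\nu=\lfloor e^{\ell/2}\rfloor$. Also $\ell/2\le\log(e\nu)\le2\ell$.

By Lemma 3, with probability at least $c$ there is an $h$ supported on $V$ such that $\|h\|_1\le Cd_*(n\ell)^{-1/2}$ and the left side of (A.13) is at least $cd_*$. For this $h$,

$$n\sigma^{2-\gamma}P(h)\le Cn\Big(\frac\ell n\Big)^{1-\gamma/2}\Big(\frac{d_*}J\Big)^{1-\gamma}\Big(\frac J\ell\Big)^{1-\gamma}\frac{d_*^\gamma}{(n\ell)^{\gamma/2}}=Cd_* .$$

Moreover, $n\sigma^2=\ell(d_*/J)^{(2-2\gamma)/(2-\gamma)}\le d_*$. The right side of (A.13) is therefore $o_p(d_*)$, which is again a contradiction. ∎

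## References

Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. *Ann. Statist.* **10**, 1100-1120.

Bellec, P. C., Lecué, G. and Tsybakov, A. B. (2018). Slope meets Lasso: improved oracle bounds and optimality. *Ann. Statist.* **46**, 3603-3642.

Berinde, R., Gilbert, A. C., Indyk, P., Karloff, H. and Strauss, M. J. (2008). Combining geometry and combinatorics: a unified approach to sparse signal recovery. In *Proc. 46th Allerton Conference*, 798-805.

Bogdan, M., van den Berg, E., Sabatti, C., Su, W. and Candès, E. J. (2015). SLOPE: adaptive variable selection via convex optimization. *Ann. Appl. Statist.* **9**, 1103-1140.

Bradic, J., Fan, J. and Jiang, J. (2011). Regularization for Cox's proportional hazards model with NP-dimensionality. *Ann. Statist.* **39**, 3092-3120.

Cai, T. T. and Zhang, A. (2014). Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. *IEEE Trans. Inform. Theory* **60**, 122-132.

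Erdős, P., Frankl, P. and Füredi, Z. (1985). Families of finite sets in which no set is covered by the union of $r$ others. *Israel J. Math.* **51**, 79-89.

Frank, I. E. and Friedman, J. H. (1993). A statistical view of some chemometrics regression tools. *Technometrics* **35**, 109-135.

Huang, J., Breheny, P. and Ma, S. (2012). A selective review of group selection in high-dimensional models. *Statist. Sci.* **27**, 481-499.

Huang, J., Horowitz, J. L. and Ma, S. (2008). Asymptotic properties of bridge estimators in sparse high-dimensional regression models. *Ann. Statist.* **36**, 587-613.

Huang, J., Liu, L., Liu, Y. and Zhao, X. (2014). Group selection in the Cox model with a diverging number of covariates. *Statist. Sinica* **24**, 1787-1810.

Huang, J., Ma, S., Xie, H. and Zhang, C.-H. (2009). A group bridge approach for variable selection. *Biometrika* **96**, 339-355.

Huang, J., Sun, T., Ying, Z., Yu, Y. and Zhang, C.-H. (2013). Oracle inequalities for the lasso in the Cox model. *Ann. Statist.* **41**, 1142-1165.

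Jenatton, R., Audibert, J.-Y. and Bach, F. (2011). Structured variable selection with sparsity-inducing norms. *J. Mach. Learn. Res.* **12**, 2777-2824.

Kautz, W. H. and Singleton, R. C. (1964). Nonrandom binary superimposed codes. *IEEE Trans. Inform. Theory* **10**, 363-377.

Knight, K. and Fu, W. (2000). Asymptotics for lasso-type estimators. *Ann. Statist.* **28**, 1356-1378.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

Nishiyama, Y. (2026). Oracle high-dimensional M-estimation via orthogonal projection and scale-adaptive reparameterization. arXiv:2609.19558.

Pinsker, M. S. (1973). On the complexity of a concentrator. In *Proc. 7th International Teletraffic Congress*, 318/1-318/4.

Wang, S., Nan, B., Zhou, N. and Zhu, J. (2009). Hierarchically penalized Cox regression with grouped variables. *Biometrika* **96**, 307-322.

Zhang, C.-H. and Zhang, T. (2012). A general theory of concave regularization for high-dimensional sparse estimation problems. *Statist. Sci.* **27**, 576-593.

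Zhao, P., Rocha, G. and Yu, B. (2009). The composite absolute penalties family for grouped and hierarchical variable selection. *Ann. Statist.* **37**, 3468-3497.

Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. *J. Mach. Learn. Res.* **7**, 2541-2563.

Zhou, N. and Zhu, J. (2010). Group variable selection via a hierarchical lasso and its oracle property. *Stat. Interface* **3**, 557-574.

Zou, H. and Li, R. (2008). One-step sparse estimates in nonconcave penalized likelihood models. *Ann. Statist.* **36**, 1509-1533.
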